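\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thmA}{Theorem}[section]
\newtheorem{propA}[thmA]{Proposition}
\newtheorem{lemA}[thmA]{Lemma}
\newtheorem{defnA}[thmA]{Definition}
\newtheorem{assA}{Assumption}
\newtheorem{remA}{Remark}
\newtheorem*{mainthm}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\DAP}{\mathrm{DAP}}
\newcommand{\FC}{\mathrm{FC}}
\newcommand{\aexp}{a^{\mathrm{exp}}}
\newcommand{\oexp}{o^{\mathrm{exp}}}
\newcommand{\Cd}{C_{\mathrm{drift}}}

\title{Proving Dynamics-Aligned Contraction via the Last Flow Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Dynamics-Aligned Flow Matching Policy (DAP) of Lee et al.\ samples an action and a future observation together, and their main theorem bounds its error after $K$ flow steps.
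Their proof propagates errors along two auxiliary trajectories and controls a moving fixed point with the implicit function theorem.
We give a shorter proof based on the fact that the last Euler step is itself a flow extrapolation.
This yields the $\mathcal{O}(1/K)$ rates for DAP in two lines, and one residual inequality supplies all the fixed-point estimates in the formal theorem.
We obtain the whole theorem, including the Jacobi update and the comparison with fixed conditioning, under the original assumptions.
The model-error term in both action bounds improves by a factor of at least $K$.
\end{abstract}

\section{Introduction}

A policy that conditions on a predicted future needs a dynamics model, and that model in turn needs an action.
DAP~\cite{dap} runs the two models as parallel flows that exchange endpoint estimates.
The Dynamics-Aligned Contraction theorem~\cite[Theorem~D.4]{dap} says that these estimates track a self-consistent pair close to the expert pair.
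It bounds the output error by $\mathcal{O}(1/K)$ plus model error, while the corresponding bound for fixed conditioning (FC) keeps a term that does not decay.

However, the proof is long for such a statement.
It is spread over two lemmas, seven propositions and a corollary.
One Gronwall argument compares the sampler with a reference trajectory, and a second compares that trajectory with an ideal one.
The implicit function theorem is used twice to control the fixed point.

To shorten it, we start from the end of the run.
At the last step the remaining time equals the step size, so \textbf{the output is an endpoint estimate}.
The approximation assumption already bounds the error of such an estimate, and nothing has to be propagated along the DAP trajectory.

This note makes three contributions:
\begin{itemize}
\item \textbf{A last-step argument.} It removes both Gronwall arguments and both auxiliary trajectories from the analysis of DAP. One short comparison remains, for FC only.
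\item \textbf{One residual bound.} Applied to three different pairs, it gives the distance of the fixed point from the expert, its drift in time, and its dependence on the action sample.
\item \textbf{Sharper conclusions.} The model-error term $e^{L_{\pi,a}}\mathcal{M}$ becomes $\mathcal{M}/K$, and the DAP bound has no exponential factor.
\end{itemize}

\section{Related Work}

Our argument draws on the original analysis, on endpoint prediction in generative samplers, and on elementary fixed-point estimates.

\textbf{Analysis of Dynamics-Aligned Sampling.}
The closest work is Appendix~D of~\cite{dap}, which contains the only earlier proof that we know.
We keep its ideal-model computation, its contraction estimate, its weighted norm for the Jacobi update and, for FC, its comparison with a reference run.
Its authors also remark that their approximation assumption places samples within $\mathcal{O}(1-\tau)$ of their targets.
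We turn that remark into the end-to-end bound.

\textbf{Endpoint Prediction in Flow Matching.}
The straight-line fields and their extrapolation come from flow matching and rectified flow~\cite{fm,rf}.
It is well known that the final step of a DDIM-type sampler returns the denoiser's prediction~\cite{ddim}; see also~\cite[Appendix~G]{hurault}.
Agrawalla et al.~\cite{agrawalla} show that later flow steps damp earlier errors under a condition on the derivative of the field.
Here the final step suffices.

\textbf{Perturbation and Tracking of Fixed Points.}
Bounding the distance to a fixed point by a residual is classical.
It underlies Palais's proof of the contraction principle~\cite{palais} and appears in one variable as~\cite[Proposition~D.8]{dap}.
Our two-variable form is the usual small-gain calculation~\cite{zames}.
Perturbation of fixed points~\cite{nadler} and tracking by contractive iterations~\cite{bernstein,hadiji} are also standard.
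We prove the instances we need, and quote only Banach's theorem: a contraction of a nonempty complete metric space has exactly one fixed point.

\section{Method}

\subsection{Preliminaries}

\paragraph{Problem Formulation.}
We fix the current observation and the initial noise, and use Euclidean norms.
The learned policy field $u(a,\tau\mid y)$ moves an action sample $a\in\R^{d_a}$ given a future estimate $y\in\R^{d_o}$.
The learned dynamics field $v(o,\tau\mid x)$ moves an observation sample $o\in\R^{d_o}$ given an action estimate $x\in\R^{d_a}$.
The theorem of~\cite{dap} concerns deterministic conditionals: a future $y$ determines the expert action $g(y)$, and an action $x$ determines the future $d(x)$.
An expert pair therefore satisfies $\aexp=g(\oexp)$ and $\oexp=d(\aexp)$.
The ideal fields move in a straight line to the unique target in the remaining time:
\begin{equation}
u^*(a,\tau\mid y)=\frac{g(y)-a}{1-\tau},\qquad
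v^*(o,\tau\mid x)=\frac{d(x)-o}{1-\tau}\qquad(\tau<1).
\label{eq:ideal}
\end{equation}

\paragraph{Flow Extrapolation.}
A \emph{state} is a triple $s=(a,o,\tau)$ with $\tau\in[0,1]$, and $r=1-\tau$ is its remaining time.
Its extrapolation maps and its alignment map are
\begin{equation}
P_s(y)=a+r\,u(a,\tau\mid y),\qquad D_s(x)=o+r\,v(o,\tau\mid x),\qquad F_s=D_s\circ P_s.
\label{eq:maps}
\end{equation}
Call a state with $\tau<1$ \emph{accurate} if
\[
\norm{(u-u^*)(a,\tau\mid\oexp)}\le\varepsilon_\pi,\qquad
\norm{(v-v^*)(o,\tau\mid\aexp)}\le\varepsilon_f.
\]
Multiplying by $r$ and using~\eqref{eq:ideal}, this is equivalent to
\begin{equation}
\norm{P_s(\oexp)-\aexp}\le r\varepsilon_\pi,\qquad
\norm{D_s(\aexp)-\oexp}\le r\varepsilon_f.
\label{eq:acc}
\end{equation}

\subsection{Last-Step Analysis}
\label{sec:last}

\paragraph{Dynamics-Aligned Sampling.}
Let $h=1/K$, $\tau_k=kh$ and $s_k=(a_k,o_k,\tau_k)$.
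From initial samples $a_0,o_0$ and initial estimates $x_0,y_0$, DAP computes, for $0\le k<K$,
\begin{equation}
\begin{aligned}
a_{k+1}&=a_k+h\,u(a_k,\tau_k\mid y_k), &\qquad x_{k+1}&=P_{s_k}(y_k),\\
o_{k+1}&=o_k+h\,v(o_k,\tau_k\mid z_k), & y_{k+1}&=D_{s_k}(z_k),
\end{aligned}
\label{eq:dap}
\end{equation}
and returns $(\hat a^{\DAP},\hat o^{\DAP})=(a_K,o_K)$.
The choice $z_k=x_k$ is the Jacobi update, Algorithm~1 of~\cite{dap}.
The choice $z_k=x_{k+1}$ is its Gauss--Seidel idealization.
FC runs only the action update, from the same $a_0$, with one surrogate $\hat o^{\FC}$ in place of every $y_k$.
Its samples are $a_k^{\FC}$, and its output is $\hat a^{\FC}=a_K^{\FC}$.

Since $1-\tau_{K-1}=h$, the two columns of~\eqref{eq:dap} agree at the last step:
\begin{equation}
a_K=P_{s_{K-1}}(y_{K-1}),\qquad o_K=D_{s_{K-1}}(z_{K-1}).
\label{eq:last}
\end{equation}
The first identity holds for any Euler run of the policy, whatever its conditioning.

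\begin{mainthm}[Dynamics-Aligned Contraction; short form]
Under Assumptions~\ref{ass:cross}--\ref{ass:gain} of Appendix~\ref{app:theory}, with $M$ the bound on the learned fields, both versions of DAP satisfy
\begin{equation}
\norm{\hat a^{\DAP}-\aexp}\le\frac{2M+\varepsilon_\pi}{K},\qquad
\norm{\hat o^{\DAP}-\oexp}\le\frac{2M+\varepsilon_f}{K}.
\label{eq:rates}
\end{equation}
If the FC surrogate has mismatch $\delta_{\FC}>0$, then $\norm{\hat o^{\FC}-\oexp}$ is a positive constant, and the FC action error is at most $\Gamma C_{\FC}+\mathcal{O}(\varepsilon_\pi+\varepsilon_f)$ with $C_{\FC}\ge\delta_{\FC}$.
\end{mainthm}

\begin{proof}[Proof of~\eqref{eq:rates}]
The state $s=s_{K-1}$ is accurate and has $r=h$, so~\eqref{eq:last} and~\eqref{eq:acc} give
\begin{align*}
\norm{a_K-\aexp}&\le\norm{P_s(y_{K-1})-P_s(\oexp)}+h\varepsilon_\pi\le 2Mh+h\varepsilon_\pi,\\
\norm{o_K-\oexp}&\le\norm{D_s(z_{K-1})-D_s(\aexp)}+h\varepsilon_f\le 2Mh+h\varepsilon_f.\qedhere
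\end{align*}
\end{proof}

Appendix~\ref{app:theory} defines the FC quantities and proves the formal four-part theorem, which contains the FC statement.

\section{Discussion}

The proof separates two effects.
Contraction keeps the estimates near a self-consistent pair throughout the run.
The final rate~\eqref{eq:rates} needs only bounded velocities and an accurate last state, and uses neither a Lipschitz constant nor the condition $L_\pi L_f<1$.

\paragraph{Limitations.}
We inherit the deterministic setting of~\cite{dap} and its requirement that $\varepsilon_\pi,\varepsilon_f$ be independent of $K$.
The proof of~\eqref{eq:rates} shows how strong that requirement is, and the rate alone should not be read as evidence for the feedback mechanism.
The comparison of DAP with FC is a comparison of upper bounds, as in the original theorem.
Remark~\ref{rem:fc} shows that the actual FC error may or may not vanish.

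\appendix
\section{Theoretical Analysis}
\label{app:theory}

\subsection{Definitions}

\begin{defnA}[Aligned Pair]
A pair $(x,y)$ is \emph{aligned} at $s$ if $x=P_s(y)$ and $y=D_s(x)$.
Lemma~\ref{lem:res} shows that there is exactly one such pair, written $(x_s^*,y_s^*)$.
At the DAP state $s_k$ we write $(x_k^*,y_k^*)$, and $y_k^*(a)$ denotes $y_s^*$ for $s=(a,o_k,\tau_k)$.
\end{defnA}

\begin{defnA}[Reference Run]
The reference run of~\cite{dap} is given by $b_0=a_0$ and
$b_{k+1}=b_k+h\,u(b_k,\tau_k\mid y_k^*(b_k))$.
Its states are $(b_k,o_k,\tau_k)$.
\end{defnA}

The notation of~\cite{dap} suppresses the observation sample in $y_k^*(a)$.
We use DAP's sample $o_k$; the proof of the FC action bound works for any choice that makes the last reference state accurate.

\subsection{Assumptions}

\begin{assA}[Cross-Conditioning Lipschitz Continuity]\label{ass:cross}
Globally, $u$ is $L_\pi$-Lipschitz in $y$ and $v$ is $L_f$-Lipschitz in $x$.
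\end{assA}

\begin{assA}[State Lipschitz Continuity]\label{ass:state}
Globally, $u$ is $L_{\pi,a}$-Lipschitz in $a$.
\end{assA}

\begin{assA}[Regularity and Boundedness]\label{ass:reg}
Both fields are $C^1$ and have norm at most $M$ for $\tau\in[0,1]$ and for actions and observations in fixed compact domains.
These domains contain the expert pair and DAP's samples, estimates and aligned pairs.
\end{assA}

\begin{assA}[Model Approximation]\label{ass:approx}
The states of DAP and of the reference run with $\tau<1$ are accurate, with $\varepsilon_\pi,\varepsilon_f$ independent of $K$.
\end{assA}

\begin{assA}[Cross-Conditioning Contraction]\label{ass:gain}
$\lambda:=L_\pi L_f<1$.
\end{assA}

\begin{remA}[Relation to the original assumptions]
These are Assumptions~1--5 of~\cite{dap}, with the domains written out.
The original proof uses the bounds of Assumption~\ref{ass:reg} at the same points.
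The original Assumption~4 covers every point at which that analysis evaluates the fields.
Its Proposition~D.9 uses exactly the two inequalities defining accuracy, and it is applied at DAP's states and, in Corollary~D.14, along the reference run.
So Assumption~\ref{ass:approx} is part of the original hypothesis.
We assume no accuracy at the FC samples or along the ideal trajectory.
\end{remA}

\subsection{Main Theorem}

\begin{thmA}[Dynamics-Aligned Contraction]\label{thm:main}
Under Assumptions~\ref{ass:cross}--\ref{ass:gain}, the following hold.

\medskip\noindent\textbf{(i) Ideal foundation.}
With the ideal fields, the alignment map is $y\mapsto d(g(y))$ at every state with $\tau<1$, and every expert pair is aligned.

\medskip\noindent\textbf{(ii) Learned contraction and expert proximity.}
At every state, $F_s$ is a contraction with constant $\kappa_\tau=(1-\tau)^2\lambda$ and unique fixed point $y_s^*$.
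At every accurate state,
\[
\norm{y_s^*-\oexp}\le\Delta_\tau:=\frac{(1-\tau)\bigl(\varepsilon_f+(1-\tau)L_f\varepsilon_\pi\bigr)}{1-(1-\tau)^2\lambda}.
\]

\noindent\textbf{(iii) DAP convergence.}
For the Gauss--Seidel update, $\delta_k=\norm{y_k-y_k^*}$ satisfies
\begin{equation}
\delta_{k+1}\le\kappa_{\tau_k}\delta_k+\Cd h,\qquad
\sum_{k=0}^{K-1}h\delta_k\le\eta_K:=\frac{\delta_0+\Cd}{K(1-\lambda)}.
\label{eq:track}
\end{equation}
Here $\Cd$ is independent of $K$ and $\delta_0$ is at most the diameter of the observation domain, so $\eta_K=\mathcal{O}(1/K)$.
For the Jacobi update take $L_\pi,L_f>0$, $\alpha=\sqrt{L_\pi/L_f}$ and
$\delta_k=\max\{\norm{x_k-x_k^*}/\alpha,\norm{y_k-y_k^*}\}$.
Then~\eqref{eq:track} holds with $\sqrt{\kappa_{\tau_k}}$ and $\sqrt\lambda$ in place of $\kappa_{\tau_k}$ and $\lambda$, and again $\eta_K=\mathcal{O}(1/K)$.

\medskip\noindent\textbf{(iv) End-to-end bound.}
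The maps $a\mapsto y_k^*(a)$ have a common Lipschitz constant $\bar L$ independent of $K$. Put
\[
\Gamma=L_\pi e^{L_{\pi,a}+L_\pi\bar L},\qquad
\mathcal{M}=\varepsilon_\pi+\frac{L_\pi(\varepsilon_f+L_f\varepsilon_\pi)}{1-\lambda}\cdot\frac{K+1}{2K},\qquad
C_{\FC}=\sum_{k=0}^{K-1}h\norm{\hat o^{\FC}-y_k^*(a_k^{\FC})}.
\]
Then, for either version of DAP,
\begin{equation}
\norm{\hat a^{\DAP}-\aexp}\le L_\pi\eta_K+\frac{\mathcal{M}}{K},\qquad
\norm{\hat a^{\FC}-\aexp}\le\Gamma C_{\FC}+\frac{\mathcal{M}}{K}.
\label{eq:e2e}
\end{equation}
Both $C_{\FC}$ and $\norm{\hat o^{\FC}-\oexp}$ are at least
$\delta_{\FC}:=\inf_{K,k,a}\norm{\hat o^{\FC}-y_k^*(a)}$.
If $\delta_{\FC}>0$ and $L_\pi>0$, the DAP bound is strictly smaller than the FC bound for all large $K$.
\end{thmA}

The next four subsections prove the four parts in order.

\begin{remA}[Strength]
The action bounds of~\cite{dap} are $\Gamma\eta_K+\Gamma'\mathcal{M}$ and $\Gamma C_{\FC}+\Gamma'\mathcal{M}$, with $\Gamma'=e^{L_{\pi,a}}$.
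They follow from~\eqref{eq:e2e} because $L_\pi\le\Gamma$ and $1/K\le\Gamma'$.
The condition $\delta_{\FC}>0$ is a hypothesis on the surrogate, as it is in~\cite[Proposition~D.12]{dap}.
\end{remA}

\subsection{Ideal Foundation}

\begin{proof}[Proof of part (i)]
Substituting~\eqref{eq:ideal} into~\eqref{eq:maps} turns $P_s$ into $g$ and $D_s$ into $d$.
The equations of alignment become $x=g(y)$ and $y=d(x)$, which every expert pair satisfies.
\end{proof}

\subsection{Learned Contraction and Expert Proximity}

\begin{lemA}[Residual Bound]\label{lem:res}
Under Assumptions~\ref{ass:cross} and~\ref{ass:gain}, $F_s$ is an $r^2\lambda$-contraction and $s$ has exactly one aligned pair.
If $\norm{P_s(y)-x}\le p$ and $\norm{D_s(x)-y}\le q$, then
\[
\norm{x-x_s^*}\le\frac{p+rL_\pi q}{1-r^2\lambda},\qquad
\norm{y-y_s^*}\le\frac{q+rL_fp}{1-r^2\lambda}.
\]
\end{lemA}

\begin{proof}
By~\eqref{eq:maps}, $P_s$ is $rL_\pi$-Lipschitz and $D_s$ is $rL_f$-Lipschitz.
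Their composition is an $r^2\lambda$-contraction of $\R^{d_o}$, so Banach's theorem gives $y_s^*$, and $x_s^*=P_s(y_s^*)$.
The triangle inequality gives
\[
\norm{x-x_s^*}\le p+rL_\pi\norm{y-y_s^*},\qquad
\norm{y-y_s^*}\le q+rL_f\norm{x-x_s^*}.
\]
Substitute each inequality into the other.
\end{proof}

\begin{proof}[Proof of part (ii)]
Apply the lemma to $(\aexp,\oexp)$, with $p=r\varepsilon_\pi$ and $q=r\varepsilon_f$ from~\eqref{eq:acc}.
\end{proof}

\subsection{DAP Convergence}

\begin{proof}[Proof of part (iii)]
Being $C^1$ on a compact domain, both fields are Lipschitz there in the sample and in $\tau$, with some constant $B$.
On a convex domain $B$ is a bound on their first derivatives.
One step moves each sample by at most $hM$, changes $r$ by $h$, and so changes each field value, at fixed conditioning, by at most $B(hM+h)$.
By~\eqref{eq:maps}, passing from $s_k$ to $s_{k+1}$ therefore changes $P(y_k^*)$ and $D(x_k^*)$ by at most $ch$, where $c=2M+B(M+1)$.
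Thus the old aligned pair has residuals at most $ch$ at the new state, and Lemma~\ref{lem:res} gives
\begin{equation}
\norm{x_{k+1}^*-x_k^*},\ \norm{y_{k+1}^*-y_k^*}\le Ch,\qquad
C=\frac{c\,(1+\max\{L_\pi,L_f\})}{1-\lambda}.
\label{eq:drift}
\end{equation}

For Gauss--Seidel, $\norm{y_{k+1}-y_k^*}=\norm{F_{s_k}(y_k)-F_{s_k}(y_k^*)}\le\kappa_{\tau_k}\delta_k$.
Adding~\eqref{eq:drift} gives the recurrence with $\Cd=C$.

For Jacobi, $L_\pi/\alpha=L_f\alpha=\sqrt\lambda$, so both
\[
\frac{\norm{x_{k+1}-x_k^*}}{\alpha}\le(1-\tau_k)\frac{L_\pi}{\alpha}\norm{y_k-y_k^*}
\quad\text{and}\quad
\norm{y_{k+1}-y_k^*}\le(1-\tau_k)L_f\norm{x_k-x_k^*}
\]
are at most $\sqrt{\kappa_{\tau_k}}\,\delta_k$.
Adding~\eqref{eq:drift} gives the recurrence with $\Cd=C\max\{1,1/\alpha\}$.

Let $\rho=\lambda$ in the first case and $\rho=\sqrt\lambda$ in the second.
Summing the recurrence shows that $S=\sum_{k<K}\delta_k$ satisfies $S\le\delta_0+\rho S+\Cd$, which is $hS\le\eta_K$.
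In both cases compactness bounds $\delta_0$ independently of $K$.
\end{proof}

\subsection{End-to-End Bounds}

\begin{propA}[Last Step]\label{prop:last}
If $s$ is accurate and has $r=h$, then for every $y$,
\[
\norm{P_s(y)-\aexp}\le hL_\pi\norm{y-y_s^*}+h\mathcal{M}.
\]
\end{propA}

\begin{proof}
By~\eqref{eq:acc} and part~(ii),
\begin{equation}
\norm{P_s(y)-\aexp}\le hL_\pi\norm{y-\oexp}+h\varepsilon_\pi
\le hL_\pi\norm{y-y_s^*}+h(\varepsilon_\pi+L_\pi\Delta_{1-h}).
\label{eq:one}
\end{equation}
The last bracket is at most $\mathcal{M}$, since $\Delta_{1-h}\le h(\varepsilon_f+L_f\varepsilon_\pi)/(1-\lambda)$ and $h\le(K+1)/(2K)$.
\end{proof}

\begin{proof}[Proof of part (iv)]
\textbf{DAP.}
By~\eqref{eq:last} and Proposition~\ref{prop:last},
\[
\norm{a_K-\aexp}\le L_\pi h\delta_{K-1}+h\mathcal{M}\le L_\pi\eta_K+\mathcal{M}/K.
\]

\textbf{Fixed conditioning.}
The aligned pair of $(a,o_k,\tau_k)$ has residuals $p=(1+L_{\pi,a})\norm{a-a'}$ and $q=0$ at $(a',o_k,\tau_k)$.
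By Lemma~\ref{lem:res}, $L_f(1+L_{\pi,a})/(1-\lambda)$ is a common Lipschitz constant of the maps $y_k^*(\cdot)$.
Let $\bar L$ be any such constant, and put $e_k=\norm{a_k^{\FC}-b_k}$ and $m_k=\norm{\hat o^{\FC}-y_k^*(a_k^{\FC})}$.
The two runs use conditionings at distance at most $m_k+\bar Le_k$, so
\[
e_{k+1}\le\bigl(1+h(L_{\pi,a}+L_\pi\bar L)\bigr)e_k+hL_\pi m_k.
\]
Since $e_0=0$ and $(1+t/K)^K\le e^t$ for $t\ge0$, we get $e_K\le\Gamma\sum_{k<K}hm_k=\Gamma C_{\FC}$.
At the last reference state $s$, identity~\eqref{eq:last} reads $b_K=P_s(y_s^*)$.
Proposition~\ref{prop:last} gives $\norm{b_K-\aexp}\le\mathcal{M}/K$, and the triangle inequality completes~\eqref{eq:e2e}.

\textbf{Comparison.}
The number $C_{\FC}$ is an average of terms $m_k\ge\delta_{\FC}$.
By part~(ii), $\delta_{\FC}\le\norm{\hat o^{\FC}-\oexp}+\Delta_{1-1/K}$ for every $K$, and $\Delta_{1-1/K}\to0$.
Finally, if $\delta_{\FC},L_\pi>0$, then $L_\pi\eta_K<\Gamma C_{\FC}$ as soon as $\eta_K<\delta_{\FC}$.
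\end{proof}

\begin{remA}[Why FC needs the reference run]\label{rem:fc}
If Assumption~\ref{ass:approx} is read as also covering the last FC state, the reference run is unnecessary.
Proposition~\ref{prop:last} then bounds the FC error directly by $L_\pi C_{\FC}+\mathcal{M}/K$, and the first inequality in~\eqref{eq:one} even makes it $\mathcal{O}(1/K)$.

Without that extra accuracy, errors do accumulate.
In one dimension take $u=La+y$ with $L>0$, $v=0$, $g=d=0$ and $a_0=o_0=x_0=y_0=0$.
DAP and the reference run stay at zero.
All assumptions hold with $L_\pi=1$, $L_f=1/2$, $L_{\pi,a}=L$ and $\varepsilon_\pi=\varepsilon_f=0$, and $\bar L=0$.
For $\hat o^{\FC}=1$ we have $C_{\FC}=\delta_{\FC}=1$ and
\[
\hat a^{\FC}=\frac{(1+L/K)^K-1}{L}\longrightarrow\frac{e^L-1}{L}.
\]
So the FC error can persist, and the exponential growth of $\Gamma$ in $L_{\pi,a}$ cannot be removed from the FC bound.
\end{remA}

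\end{document}
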